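\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}

\title{Biharmonic Distance from the Potential of an Edge:\\ Simpler Proofs for Electrical Flows and Sparse Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biharmonic distance is a relative of effective resistance that detects the edges holding a graph together. \citet{black2024} explained this with an exact identity: up to normalization, the squared biharmonic distance of an edge is the sum of the squared currents it carries, over all pairs of terminals. We give a simpler proof of this identity that uses only reciprocity and the Pythagorean theorem, and that yields a finer identity for each individual sink. We also simplify their theorems on sparse cuts. The lower bounds come from computing the norm of one vector. The upper bound, originally deduced from Cheeger's inequality, comes from counting edges on one explicitly chosen cut. Finally, our proof of the identity carries over to the $k$-harmonic distance. All proofs are self-contained.
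\end{abstract}

\section{Introduction}
\label{sec:introduction}

Methods for ranking edges and for clustering vertices often begin by viewing a graph as an electrical network. Two distances arise from this view. If $L^+$ is the pseudoinverse of the graph Laplacian and $1_v$ is the indicator vector of $v$, then the \term{effective resistance} and the \term{biharmonic distance}~\citep{lipman2010} between vertices $s$ and $t$ are
\[
R_{st}=(1_s-1_t)^TL^+(1_s-1_t),\qquad
B_{st}=\sqrt{(1_s-1_t)^T(L^+)^2(1_s-1_t)}.
\]

\citet{black2024} gave an electrical meaning to the biharmonic distance $B_e$ between the ends of an edge $e$ of weight $w_e$. Let $f_{st}$ be the unit electrical flow from $s$ to $t$ in a connected graph with $n$ vertices. Their Theorem~4.1 states that
\begin{equation}
\label{eq:main}
n\,w_eB_e^2=\sum_{\{s,t\}\subseteq V}\frac{f_{st}(e)^2}{w_e}.
\end{equation}
We regard \eqref{eq:main} as their main theorem, since their account of edge centrality, their biharmonic Foster's theorem, and their lower bounds for cuts all rest on it. Their other principal result is a converse for cuts: the ends of an edge with large biharmonic distance are separated by a sparse cut.

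The right side of \eqref{eq:main} involves $\binom n2$ flows, but a single vector determines all of its terms. Our proofs follow one principle:

\begin{center}
\textit{To understand an edge, put the battery across that edge and read the voltages.}
\end{center}

\subsection{Contributions}

We reprove these theorems in full, without using any lemma of \citet{black2024}. Table~\ref{tab:comparison} lists what the old and new proofs require.

\begin{table}[t]
\centering
\small
\begin{tabular}{|p{0.23\linewidth}|p{0.34\linewidth}|p{0.33\linewidth}|}
\hline
\textbf{Result} & \textbf{Black et al.} & \textbf{This Paper}\\
\hline
Electrical flows \newline (their Theorem 4.1) & Expansion in rank-one matrices, the Laplacian of $K_n$, its cited spectrum & Reciprocity and Pythagoras \newline (Theorem~\ref{thm:flows})\\
\hline
Cut edges \newline (their Theorem 5.1) & Identity \eqref{eq:main}, a lemma on flows across cuts, three classes of pairs & The norm of one vector \newline (Theorem~\ref{thm:lower})\\
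\hline
Sparse cut gives large $B_e$ \newline (their Theorem 5.3) & Identity \eqref{eq:main}, the same lemma, Cauchy--Schwarz for each pair & The same norm, triangle inequality, Cauchy--Schwarz (Theorem~\ref{thm:lower})\\
\hline
Large $B_e$ gives sparse cut \newline (their Theorem 5.4) & Cheeger's inequality (cited), applied to the Rayleigh quotient of the potential & Kirchhoff's law and a count on one level set (Theorem~\ref{thm:upper})\\
\hline
\end{tabular}
\caption{The ingredients of the original proofs and of ours.}
\label{tab:comparison}
\end{table}

\paragraph{Electrical Flows.} We fix the sink and let only the source vary. After division by $w_e$, the currents through $e$ then form a vector of length $B_e$ plus an orthogonal constant vector. The Pythagorean theorem gives an identity for each sink, and \eqref{eq:main} is the sum of these identities (Theorem~\ref{thm:flows}).

\paragraph{Sparse Cuts.} The potentials of the edges leaving a set add up to its centered indicator vector, which gives the lower bounds with no reference to flows (Theorem~\ref{thm:lower}). For the converse, we take the level set that maximizes height times size (Theorem~\ref{thm:upper}). Both arguments prove slightly more than the original statements.

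\paragraph{Higher-Order Harmonic Distances.} Our proof of \eqref{eq:main} applies to every real power of $L^+$, and so it also gives the $k$-harmonic Foster's theorem (Theorem~\ref{thm:kharmonic}).

\subsection{Related work}

\paragraph{Biharmonic Distance.} The only published proof of \eqref{eq:main} that we know is the one by \citet{black2024}. The identity can also be assembled from the formula $\frac{\partial}{\partial w_e}\sum_{\{s,t\}}R_{st}=-nB_e^2$ of \citet{ghosh2008} and the classical formula $\partial R_{st}/\partial w_e=-f_{st}(e)^2/w_e^2$, but this moves the work into two matrix differentiations.

Neither of our two ingredients is new. Reciprocity is a classical law of networks \citep[Chapter~2]{lyons2016}, and \citet{brandes2005} compute current-flow betweenness by writing the currents through an edge as differences of the entries of one vector. The description of $B_{st}$ as the norm of a potential appears in \citet[Theorem~3.5]{wei2021}. A formula equivalent to our Pythagorean step is used for distance queries by \citet[Lemma~3.2]{pan2025}. When that step is summed over all sinks it becomes Lagrange's identity, which is the scalar form of the fact about $K_n$ used by Black et al. Thus our gain for \eqref{eq:main}, whose original proof was already elementary, is the removal of the matrix computation and the cited spectrum.

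\paragraph{Level Sets of Potentials.} One step in our proof of Theorem~\ref{thm:upper} is borrowed: half of the edges leaving a level set carry little current, so lowering the level slightly enlarges the set substantially. We take this step from \citet[Section~3]{alev2018}; see also \citet{kelner2009} and \citet[Section~7.1]{peng2026}. Related arguments are due to \citet{andersen2007} for PageRank, who start from a level where height times size is large, and to \citet{kwok2015} for eigenvectors, who also benefit from cut edges being spread over many vertices. Such arguments typically repeat the step along a sequence of level sets and then sum a series or run an induction. With our extremal choice of level, the step is needed only once.

\subsection{Overview of the Paper}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:flows} treats the main theorem, Section~\ref{sec:cuts} treats cuts, and Section~\ref{sec:kharmonic} treats the $k$-harmonic distance. The appendices contain the proofs, in the same order.

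\section{Background}
\label{sec:background}

Throughout, $G=(V,E,w)$ is a finite undirected graph with $n$ vertices and positive edge weights. It is \term{unweighted} if all weights are $1$. We write $1_S$ for the indicator vector of $S\subseteq V$ and $\one$ for $1_V$. Sums over $\{s,t\}\subseteq V$ count each unordered pair once, which is the meaning of $\sum_{s,t\in V}$ in \citet{black2024}.

Give each edge an orientation $e=(u,v)$. The \term{Laplacian}
\[
L=\sum_{e=(u,v)\in E}w_e(1_u-1_v)(1_u-1_v)^T
\]
does not depend on this choice. Its pseudoinverse $L^+$ is symmetric and satisfies $L^+\one=0$. If $G$ is connected, then $LL^+=L^+L$ is the orthogonal projection onto $\one^\perp$.

\paragraph{Potentials and Electrical Flows.} The \term{st-potential} and the \term{st-electrical flow} are
\[
p_{st}=L^+(1_s-1_t),\qquad f_{st}(e)=w_e\bigl(p_{st}(u)-p_{st}(v)\bigr)\quad\text{for }e=(u,v).
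\]
Directly from the definitions,
\[
B_{st}=\|p_{st}\|,\qquad R_{st}=p_{st}(s)-p_{st}(t),\qquad p_{st}\perp\one .
\]
For $e=(u,v)$, we abbreviate $p_{uv}$ and $B_{uv}$ to $p_e$ and $B_e$.

A \term{level set} of $p_{st}$ is a set $\{v:p_{st}(v)\geq\tau\}$ other than $\emptyset$ and $V$. The next lemma is a standard form of Kirchhoff's current law. We need it only for Theorem~\ref{thm:upper}, and we prove it in Appendix~\ref{apx:background}.

\begin{restatable}{lemma}{levelsets}
\label{lem:level}
Let $G$ be a connected, unweighted graph, and let $s\neq t$ be vertices.
\begin{enumerate}
\item Every level set of $p_{st}$ contains $s$ and not $t$. The currents on the edges leaving it are positive and add up to $1$.
\item $p_{st}(t)\leq p_{st}(v)\leq p_{st}(s)$ for all $v\in V$.
\item If $\{s,t\}\in E$, then $R_{st}\leq1$.
\end{enumerate}
\end{restatable}

\section{Biharmonic Distance and Electrical Flows}
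\label{sec:flows}

The symmetry of $L^+$ has a physical reading called \term{reciprocity}: the battery and the voltmeter can trade places without changing the measurement. So instead of driving current between every pair of vertices and measuring at $e$, we may drive current across $e$ once and measure at every pair. This leads to the main theorem, together with a refinement for a single sink.

\begin{restatable}{theorem}{flowtheorem}
\label{thm:flows}
Let $e$ be an edge of a connected weighted graph with $n$ vertices. For every $t\in V$,
\[
\sum_{s\in V}\frac{f_{st}(e)^2}{w_e}=w_e\bigl(B_e^2+n\,p_e(t)^2\bigr).
\]
Consequently,
\[
\sum_{\{s,t\}\subseteq V}\frac{f_{st}(e)^2}{w_e}=n\,w_eB_e^2 .
\]
\end{restatable}

The proof is in Appendix~\ref{apx:flows}.

\paragraph{Edge Centrality.} Identity \eqref{eq:main} says that an edge with large biharmonic distance is heavily used on average over all pairs. The refinement shows that it is heavily used wherever the sink is placed, since $\sum_s f_{st}(e)^2\geq w_e^2B_e^2$ for every $t$.

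\section{Biharmonic Distance and Cuts}
\label{sec:cuts}

In this section graphs are unweighted. For $\emptyset\neq S\subsetneq V$, let $E(S,V\setminus S)$ be the set of edges with exactly one end in $S$. Following \citet{black2024}, we measure the sparsity of this cut by the \term{isoperimetric ratio}
\[
\Theta(S)=\frac{n\,|E(S,V\setminus S)|}{|S|\,|V\setminus S|}.
\]
Both theorems below are proved in Appendix~\ref{apx:cuts}.

\subsection{From Sparse Cuts to Large Biharmonic Distance}

If the edges of a cut are oriented out of $S$, then their potentials add up to $1_S-\frac{|S|}{n}\one$. When this vector is long and the cut has few edges, some summand must be long. This one observation gives Theorems~5.1 and~5.3 of \citet{black2024}.

\begin{restatable}{theorem}{lowertheorem}
\label{thm:lower}
Let $G$ be a connected, unweighted graph, let $\emptyset\neq S\subsetneq V$, and let $F=E(S,V\setminus S)$. Then
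\[
\sum_{e\in F}B_e^2\;\geq\;\frac1{|F|}\Bigl(\sum_{e\in F}B_e\Bigr)^2\;\geq\;\Theta(S)^{-1}.
\]
Hence some $e\in F$ has $B_e^2\geq\Theta(S)^{-1}/|F|$. If $F$ consists of a single edge $e$, then
\[
B_e^2=\frac{|S|\,|V\setminus S|}{n}=\Theta(S)^{-1}.
\]
\end{restatable}

\subsection{From Large Biharmonic Distance to Sparse Cuts}

For the converse, plot the values of $p_{st}$ in sorted order, measured from their median, and inscribe the largest rectangle under the heavier half of the plot. Our cut is the base of this rectangle. If $B_{st}^2/R_{st}$ is large, then the rectangle has large area. The cut must then be sparse, because otherwise a slightly lower rectangle would be so much wider that its area would be larger still.

Define the \term{cut degree} $d(S)$ to be the largest number of edges of $E(S,V\setminus S)$ that meet at one vertex. It is at most the maximum degree $\dmax$ of $G$.

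\begin{restatable}{theorem}{uppertheorem}
\label{thm:upper}
Let $G$ be an unweighted graph, and let $s\neq t$ be vertices in the same component. There is a set $S\subset V$ with $s\in S$ and $t\notin S$ such that
\[
B_{st}^2\leq 96\,R_{st}\,d(S)\,\Theta(S)^{-2}.
\]
In particular, if $\{s,t\}\in E$, then $B_{st}^2\leq96\,\dmax\,\Theta(S)^{-2}$.
\end{restatable}

The last statement is Theorem~5.4 of \citet{black2024}. We have not optimized the constant.

\paragraph{Comparison with Cheeger's Inequality.} The usual proof of Cheeger's inequality averages over all level sets and concludes that one of them is sparse. Our proof selects the cut from the list of voltages alone, and it also replaces $\dmax$ by $d(S)$. These can be far apart. For a single edge joining two cliques of size $n/2$, the selected cut has $d(S)=1$, while $\dmax=n/2$.

\section{\textit{k}-Harmonic Distance}
\label{sec:kharmonic}

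Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $L$ with eigenvalues $\lambda_1,\dots,\lambda_n$. For $k\in\R$, set $(L^+)^k=\sum_{\lambda_i>0}\lambda_i^{-k}x_ix_i^T$. The \term{k-harmonic distance} of \citet{black2024} is
\[
H^{(k)}_{st}=\sqrt{(1_s-1_t)^T(L^+)^k(1_s-1_t)}.
\]
The proof of Theorem~\ref{thm:flows} uses only that $L^+$ is symmetric and annihilates $\one$. Every $(L^+)^k$ has both properties, so we recover Theorems~6.1--6.3 of \citet{black2024} as well.

\begin{restatable}{theorem}{kharmonictheorem}
\label{thm:kharmonic}
Let $G$ be a weighted graph and let $k\in\R$. For an edge $e=(u,v)$ and vertices $s,t$, put $g_{st}(e)=\sqrt{w_e}\,(1_u-1_v)^T(L^+)^k(1_s-1_t)$. Then
\[
\sum_{\{s,t\}\subseteq V}g_{st}(e)^2=n\,w_e\bigl(H^{(2k)}_e\bigr)^2
\qquad\text{and}\qquad
\sum_{e\in E}g_{st}(e)^2=\bigl(H^{(2k-1)}_{st}\bigr)^2 .
\]
Consequently,
\[
\sum_{\{s,t\}\subseteq V}\bigl(H^{(2k-1)}_{st}\bigr)^2=n\sum_{e\in E}w_e\bigl(H^{(2k)}_e\bigr)^2 .
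\]
\end{restatable}

The case $k=1$ is their biharmonic Foster's theorem, $\sum_{\{s,t\}}R_{st}=n\sum_e w_eB_e^2$. The proof is in Appendix~\ref{apx:kharmonic}.

\section{Conclusion}

We derived the flow and cut theorems for biharmonic distance from the potential of an edge. Shifting this potential by a constant gives the flow identity, summing it over a cut gives the lower bounds, and its largest rectangle gives a sparse cut.

The first argument works for every power of $L^+$. The last depends on each level set carrying exactly one unit of current, which is special to $L^+$. It would be interesting to know whether a similar extremal choice finds good cuts for the $k$-harmonic distance with $k>2$, where \citet{black2024} observed their best clustering results.

\appendix

\section{Proofs from Section~\ref{sec:background}}
\label{apx:background}

\levelsets*

\begin{proof}
Write $p=p_{st}$, so that $Lp=1_s-1_t$.
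\begin{enumerate}
\item Orient the edges leaving a level set $U$ outward. Then
\[
\sum_{(u,v)\in E(U,V\setminus U)}\bigl(p(u)-p(v)\bigr)=1_U^TLp=1_U(s)-1_U(t).
\]
The terms on the left are positive, and there is at least one because $G$ is connected. So the right side equals $1$.
\item If $p(v)>p(s)$, the level set at height $p(v)$ would omit $s$. If $p(v)<p(t)$, the level set at height $p(t)$ would contain $t$.
\item Since $Lp\neq0$, the vector $p$ is not constant and so has a level set. The edge $\{s,t\}$ leaves that set and carries current $R_{st}$, out of a total of $1$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs from Section~\ref{sec:flows}}
\label{apx:flows}

\flowtheorem*

\begin{proof}
Let $e=(u,v)$. As $L^+$ is symmetric,
\[
f_{st}(e)/w_e=(1_u-1_v)^TL^+(1_s-1_t)=p_e(s)-p_e(t).
\]
As $p_e\perp\one$ and $\|p_e\|=B_e$, the Pythagorean theorem gives
\[
\sum_{s\in V}\bigl(f_{st}(e)/w_e\bigr)^2=\|p_e-p_e(t)\one\|^2=B_e^2+n\,p_e(t)^2 .
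\]
Now sum over $t$. The left side counts each unordered pair twice, and the right side adds up to $2nB_e^2$.
\end{proof}

\section{Proofs from Section~\ref{sec:cuts}}
\label{apx:cuts}

\lowertheorem*

\begin{proof}
Orient the edges of $F$ out of $S$. By the definition of $L$, we have $L1_S=\sum_{(u,v)\in F}(1_u-1_v)$. Applying $L^+$ gives
\[
\sum_{e\in F}p_e=1_S-\frac{|S|}{n}\one .
\]
The squared norm of the right side is $|S|\,|V\setminus S|/n=|F|\,\Theta(S)^{-1}$. If $F=\{e\}$, this is $B_e^2$. In general, the triangle inequality and Cauchy--Schwarz give
\[
|F|\,\Theta(S)^{-1}\leq\Bigl(\sum_{e\in F}B_e\Bigr)^2\leq|F|\sum_{e\in F}B_e^2 .\qedhere
\]
\end{proof}

\uppertheorem*

\begin{proof}
We restrict all vectors to the component of $s$ and $t$. This changes neither $B_{st}$ nor $R_{st}$, because $L^+$ is block diagonal. The ratio $\Theta$ still refers to $G$.

\emph{The cut.} Subtract a median value from $p_{st}$ to obtain a vector $q\neq0$ with at most $n/2$ positive entries and at most $n/2$ negative entries. By the Pythagorean theorem, $B_{st}^2\leq\|q\|^2$. We may assume that the positive entries contribute at least half of $\|q\|^2$. Otherwise, exchange $s$ and $t$, negate $q$, and complement the final set, which preserves $\Theta(S)$ and $d(S)$.

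Let $U_\tau=\{v:q(v)\geq\tau\}$. The product $\tau|U_\tau|$ attains its maximum at some positive value $a$ of $q$. Put
\[
S=U_a,\qquad c=|E(S,V\setminus S)|,\qquad d=d(S).
\]
By Lemma~\ref{lem:level}, we have $s\in S$ and $t\notin S$. Since $|S|\leq n/2$, we also have $\Theta(S)\leq2c/|S|$.

\emph{The area $a|S|$ bounds the distance.} By Lemma~\ref{lem:level}, every entry of $q$ is at most $R_{st}$. Hence
\begin{equation}
\label{eq:area}
B_{st}^2\leq2\sum_{v:\,q(v)>0}q(v)^2=4\int_0^{R_{st}}\tau|U_\tau|\,\mathrm{d}\tau\leq4R_{st}\,a|S| .
\end{equation}

\emph{The cut bounds the area.} The $c$ currents leaving $S$ are positive and add up to $1$, so at least $c/2$ of them are at most $2/c$. These edges end in at least $c/(2d)$ distinct vertices outside $S$, all of which lie in $U_{a-2/c}$. By the choice of $a$,
\[
\Bigl(a-\frac2c\Bigr)\Bigl(|S|+\frac{c}{2d}\Bigr)\leq a|S| .
\]
(This is trivially true if $a\leq2/c$.) Expanding the product and using $c\leq d|S|$, we get
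\[
\frac{ac}{2d}\leq\frac{2|S|}{c}+\frac1d\leq\frac{3|S|}{c},
\qquad\text{so}\qquad
a|S|\leq\frac{6d\,|S|^2}{c^2}\leq\frac{24\,d}{\Theta(S)^2}.
\]
Substituting into \eqref{eq:area} proves the first claim. The second follows because $d\leq\dmax$ and, for an edge, $R_{st}\leq1$ by Lemma~\ref{lem:level}.
\end{proof}

\section{Proofs from Section~\ref{sec:kharmonic}}
\label{apx:kharmonic}

\kharmonictheorem*

\begin{proof}
Let $x=(L^+)^k(1_u-1_v)$. Then $x\perp\one$, $\|x\|=H^{(2k)}_e$, and $g_{st}(e)=\sqrt{w_e}\,(x(s)-x(t))$. The Pythagorean theorem gives $\sum_s g_{st}(e)^2=w_e\bigl(\|x\|^2+n\,x(t)^2\bigr)$. Summing over $t$ and halving proves the first identity.

Next let $y=(L^+)^k(1_s-1_t)$. Since $(L^+)^kL(L^+)^k=(L^+)^{2k-1}$,
\[
\sum_{e\in E}g_{st}(e)^2=\sum_{e=(u,v)\in E}w_e\bigl(y(u)-y(v)\bigr)^2=y^TLy=\bigl(H^{(2k-1)}_{st}\bigr)^2 .
\]
Finally, both sides of the last identity equal the sum of $g_{st}(e)^2$ over all edges and all unordered pairs.
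\end{proof}

\end{document}
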